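# Non-Euclidean and Projection-Free Acceleration for One-Sided Strongly Monotone Games and Sectorial Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first order methods for smooth monotone games that need not be zero-sum. One player is unconstrained and Euclidean, and the game is strongly monotone in that player's variable. The other player acts on a compact convex set $\mathcal Y$ with an arbitrary norm. For a fixed condition number, we show that the weak (Minty) gap decreases at the classical rates of smooth convex *minimization* over $\mathcal Y$. These are $\widetilde O(k^{-2})$ on the simplex, $\widetilde O(k^{-1-2/q})$ on $\ell_q$ balls with $q\ge2$, and $\widetilde O(k^{-1})$ on any set with a linear minimization oracle. When $\mathcal Y$ has a strongly convex regularizer, the rate $\widetilde O(k^{-2})$ also holds for the Nash gap. The main tool is an accelerated online-to-batch conversion that needs no objective function. It also applies to Lipschitz operators whose Jacobians have numerical range in a sector of half-angle $\theta\in(0,\pi/2)$. For these we obtain weak gap $\widetilde O(k^{-(1-2\theta/\pi)-2/\max\{q,2\}})$ on every $\ell_q$ ball, $1\le q\le\infty$. We prove that this rate is optimal, up to logarithms, for deterministic algorithms in high dimension.

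## 1 Introduction

We consider the problem of finding a pair $z=(x,y)$ such that
$$x\in\arg\min_{x'\in\mathbb R^{d_x}}f_1(x',y),\qquad y\in\arg\min_{y'\in\mathcal Y}f_2(x,y').\tag{1}$$
The field $F=(\nabla_xf_1,\nabla_yf_2)$ is assumed to be Lipschitz and to satisfy
$$\langle F(z)-F(z'),z-z'\rangle\ge\sigma\|x-x'\|_2^2.\tag{2}$$

When $f_2=-f_1$, this is the strongly-convex–concave minimax problem. Thekumparampil, Jain, Netrapalli and Oh [TJNO19] solved it in the Euclidean norm at rate $\widetilde O(k^{-2})$, improving on the $O(k^{-1})$ rate of Mirror-Prox [Nem04]. Their method, DIAG, lets $x$ best-respond and accelerates in $y$. They left non-Euclidean geometry to future work.

The analysis of DIAG telescopes the values of the players' common payoff. A general-sum game has no such function. The distinction matters most outside Euclidean space. On an $\ell_q$ ball with $q\ge2$, smooth convex minimization has rate $k^{-1-2/q}$, while the Mirror-Prox argument gives only $k^{-2/q}$. On the cube, that argument gives no dimension-free rate at all. We ask whether one strongly monotone player restores the minimization rate in these geometries, and we show that it does.

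The proof rests on a property of the Jacobians of $F$ that does not involve the norm. An operator is $\theta$-sectorial if its Jacobians have numerical range in $\{|\arg|\le\theta\}$. Convex gradients have $\theta=0$, and monotone operators have $\theta=\pi/2$. We show that sectoriality improves the Mirror-Prox rate by a factor of $k^{1-2\theta/\pi}$, up to logarithms, in any norm. After a proximal term is added in $x$, every game satisfying (2) has a two-block version of this property with $\theta=1/\log k$.

**Summary of contributions** (see also Table 1):

1. For games satisfying (2), we give a reduction to online linear optimization over $\mathcal Y$ with weak gap $\widetilde O(L^2(V+D^2)/(\sigma k^2))$, once $k\ge\widetilde\Omega(L/\sigma)$. Here $L$ is the Lipschitz constant, $D$ is the diameter of $\mathcal Y$, and $V$ bounds the learner's regret plus squared movement. With a strongly convex regularizer, we also bound the Nash gap (Theorem 1).
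2. For $\theta$-sectorial operators, the same reduction gives weak gap $\widetilde O(L(V+D^2)/k^{2-2\theta/\pi})$ (Theorem 2).
3. For every $0<\theta<\pi/2$ and every $\ell_q$ ball, we prove a deterministic lower bound that matches up to logarithms (Theorem 3).

| Domain $\mathcal Y$ | Mirror-Prox argument | Games with (2) | $\theta$-sectorial | Tight on |
|---|---|---|---|---|
| Simplex; $\ell_q$ ball, $q\le2$ | $k^{-1}$ | $k^{-2}$ | $k^{-1-\beta}$ | $\ell_q$ balls |
| $\ell_q$ ball, $2<q<\infty$ | $k^{-2/q}$ | $k^{-1-2/q}$ | $k^{-\beta-2/q}$ | $\ell_q$ balls |
| Any set, linear minimization | – | $k^{-1}$ | $k^{-\beta}$ | the cube |

*Table 1: Weak gap after $k$ evaluations, up to logarithms, with $\beta=1-2\theta/\pi$. Smoothness is measured in the norm of the domain ($\ell_1$ for the simplex). Tightness refers to the exponent of $k$, for deterministic algorithms in high dimension.*

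**Related works:** For Euclidean zero-sum problems, [LJJ20, WL20] improved the dependence of DIAG on the condition number, and [OX21] gives the lower bound. Games that are close to zero-sum are treated in [LSC25]. For convex minimization, the non-Euclidean rates above go back to [FW56, Nes83, NN85]. They are nearly optimal by [GN15], whose resisting oracle we reuse. Earlier projection-free methods for games and variational inequalities use, for example, an explicit representation of the operator [JN16] or strong convexity on both sides [GJL17]. Rates faster than $k^{-1}$ are known for bilinear games on simplices [KOS26] and for domains that are small in the smoothness norm [LGD+26].

Azizian et al. [ASM+20] relate acceleration to the location of the Jacobian's spectrum, with local Euclidean guarantees. Lee, Ryu and Yun [LRY26] obtain global guarantees from separate oracles for a gradient part and a remainder. Sector conditions are classical in the theory of angle-bounded operators [BH77].

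Our reduction extends the online-learning view of acceleration [WA18, Cut19] and uses optimistic predictions as in [RS13]. Lemma 3(d) is an exponentially weighted multiplier inequality in the tradition of [ZF68, LRP16, BLR15]. The classical multipliers require a potential [SK00]. Ours comes from a Dirichlet-to-Neumann operator, which we factor using Spitzer's identity [Spi56].

**Notations:** $\mathcal Y$ is a compact convex subset of a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Restricting to its affine hull, we assume that it has nonempty interior. We write $\mathcal Z=\mathbb R^{d_x}\times\mathcal Y$ and $\kappa=L/\sigma$. The norm on $x$ is always Euclidean. The letter $C$ denotes an absolute constant that may change between occurrences. The notation $\widetilde O$ hides logarithms of $k$ and of the dimension.

**Paper organization:** Section 2 gives definitions. Section 3 presents the algorithm and the result for games. Section 4 treats sectorial operators and proves the lower bound. Section 5 concludes, and the appendix contains the remaining proofs.

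## 2 Preliminaries and background material

### 2.1 Monotone problems

**Definition 1.** A map $F=(F_x,F_y)$ on $\mathcal Z$ is *$L$-smooth* if
$$\max\{\|F_x(z)-F_x(z')\|,\ \|F_y(z)-F_y(z')\|_*\}\le L(\|x-x'\|+\|y-y'\|).$$
It is a *$\sigma$-game*, for $0<\sigma\le L$, if (2) holds and $F_y(x,\cdot)$ is a gradient for each $x$.

We do not need $F_x$ to be a gradient, so $x$ may collect the actions of several players.

**Definition 2.** The weak and strong gaps of $z$ are
$$\operatorname{gap}_w(z)=\sup_{u\in\mathcal Z}\langle F(u),z-u\rangle,\qquad \operatorname{gap}_s(z)=\frac{\|F_x(z)\|^2}{2\sigma}+\max_{y'\in\mathcal Y}\langle F_y(z),y-y'\rangle .$$

The strong gap bounds the weak gap. It also bounds the Nash gap, which is the total gain available from unilateral deviations in (1). In a zero-sum game the Nash gap is the primal-dual gap.

For each $y$, the equation $F_x(x,y)=0$ has a unique solution, which is Lipschitz in $y$. Brouwer's theorem then gives an equilibrium $z^*$, meaning that $\langle F(z^*),z-z^*\rangle\ge0$ on $\mathcal Z$. Taking $u=(z+z^*)/2$ shows that $\operatorname{gap}_w(z)\ge\sigma\|x-x^*\|^2/4$.

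**Definition 3.** Let $0<\theta\le\pi/2$ and $\Sigma(x,y)=(-x,y)$. A Lipschitz map on $\mathcal Z$ is *$\theta$-twisted* if its Jacobian $J$ satisfies, almost everywhere and for all $r,r'$,
$$\cos\theta\,\big|\langle Jr,\Sigma r'\rangle-\langle Jr',\Sigma r\rangle\big|\le\sin\theta\,\big(\langle Jr,r\rangle+\langle Jr',r'\rangle\big).\tag{3}$$
If there is no $x$ block, we call the map *$\theta$-sectorial*. Throughout, $\beta=1-2\theta/\pi$.

Twisted maps are monotone, as the choice $r'=0$ shows. Sectoriality says that $v^*Jv$ lies in the closed sector $\{|\arg|\le\theta\}$ for all complex $v$. It holds, for instance, if $J=A+E$ with $A$ symmetric positive definite and $\|A^{-1/2}EA^{-1/2}\|_2\le\sin\theta$. When there is no $x$ block, all terms involving $x$ are to be omitted.

### 2.2 Online learners with lookahead

**Definition 4.** A *learner* starts at some $v_0\in\mathcal Y$. In round $t$ it sees a linear loss $l_t$ and then chooses $v_t\in\mathcal Y$. It has *budget $V$* over $K$ rounds if, for all losses and all $u\in\mathcal Y$,
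$$\sum_{t=1}^K\langle l_t,v_t-u\rangle+\sum_{t=1}^K\|v_t-v_{t-1}\|^2\le V.$$

The following standard bounds are proved in Appendix A.

**Lemma 1.** There are learners with the following budgets.

(a) $V=KD^2$ on any $\mathcal Y$, using one linear minimization per round.

(b) $V=6K^{1-2/q}$ on the unit $\ell_q$ ball, for $2\le q<\infty$.

(c) $V=2\Omega$, if $\mathcal Y$ has a continuous $1$-strongly convex function $\psi$ with $\max\psi-\min\psi\le\Omega$.

On the simplex, and on unit $\ell_q$ balls with $q\le2$, one can take $\Omega=O(\log(2d))$ in dimension $d$.

## 3 One-sided strongly monotone games

We first observe that a proximal term in $x$ makes any game twisted, with as small an angle as we like. The proof is in Appendix B.1.

**Lemma 2.** If $F$ is an $L$-smooth $\sigma$-game and $\lambda=4L/\sin^2\theta$, then $z\mapsto F(z)+(\lambda x,0)$ is $\theta$-twisted.

The next lemma replaces the telescoping of function values. Fix $\rho>0$ and let $w_t=e^{2\rho t}$. Let $\ell^2_\rho$ be the space of sequences on $\mathbb Z$ that are square summable with these weights, with pairing
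$$\langle G,Z\rangle_\rho=\sum_tw_t\langle G_t,Z_t\rangle .$$
A star denotes the adjoint for this pairing. The convolution $(fZ)_t=\sum_jf_jZ_{t-j}$ has *symbol* $f(\omega)=\sum_jf_j\zeta^j$, where $\zeta=e^{\rho-i\omega}$ and $|\omega|\le\pi$. Taking adjoints conjugates symbols. We call $f$ a *filter* if $f_j=0$ for $j<0$ and $\sum_j|f_j|e^{\rho j}<\infty$.

**Lemma 3.** Let $0<\rho\le\nu\le1/2$ and $0<\theta\le\pi/2$. There are probability distributions $a,b$ on $\{0,1,\dots\}$, a convolution $m$, and a number $\nu'\in[\nu,C\nu]$, depending only on $(\theta,\rho,\nu)$, with the following properties.

(a) $a$, $b$, $a^{-1}$ and $b^{-1}$ are filters, and $M:=\nu+m=\nu'(a^{-1})^*b^{-1}$.

(b) $b_0/a_0\le C_0\nu^\beta$ for an absolute constant $C_0\ge1$.

(c) $|m(\omega)|\le\min\{2,\ C|1-\zeta|^2/(\nu+|\omega|)\}$.

(d) Let $\Phi$ be $\theta$-twisted, and let $u,z_t\in\mathcal Z$ with $(X,Y):=z-u\in\ell_\rho^2$. Then $G=\Phi(z)-\Phi(u)$ satisfies
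$$\langle G_x,m^*X\rangle_\rho+\langle G_y,mY\rangle_\rho\ge0.$$

Appendix B.2 contains the proof and formulas for $a$ and $b$. Neither the norm nor the Lipschitz constant appears in (d). This is why the lemma applies in every geometry.

### 3.1 Conceptual version

To explain the idea, suppose that there is no $x$ block and that $F$ is $\theta$-sectorial. Given the learner's plays $v_t$, define query points $y_t$ and losses $g_t$ by
$$y_t=\sum_{j\ge0}b_jv_{t-j},\qquad F(y_t)=\sum_{j\ge0}a_jg_{t-j}.$$
Thus the queries are averages of plays, and the observed values are averages of losses. Conceptual Mirror-Prox corresponds to two point masses at zero. Nesterov-type acceleration corresponds to a point mass $a$ and a geometric distribution $b$.

**Convergence rate:** Fix $u\in\mathcal Y$, and set $v_t=v_0$ for $t\le0$ and $v_t=u$ for $t>K$. Monotonicity and Lemma 3(a,d) give
$$0\le\langle F(y)-F(u),M(y-u)\rangle_\rho=\nu'\sum_{t\le K}w_t\langle g_t-F(u),v_t-u\rangle.\tag{4}$$
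For $\rho\asymp(\log K)/K$, the terms with $t\le0$ are negligible. The weak gap of the weighted average play is therefore at most the weighted average regret, up to a negligible term.

**Implementability:** The loss $g_t$ depends on $v_t$, so the learner cannot see it in advance. However, this dependence has Lipschitz constant only $Lb_0/a_0\le C_0L\nu^\beta$. One predictor step therefore gives the Mirror-Prox bound with $L$ replaced by $L\nu^\beta$.

### 3.2 Error analysis

The full method adds the predictor step and a proximal response in $x$. The latter plays the role of the inner minimization in DIAG. Set
$$\rho=\frac{6\log K}{K},\qquad\Gamma=2C_0L\nu^\beta,\qquad \operatorname{Avg}\phi_t=\frac{\sum_{t=1}^Kw_t\phi_t}{\sum_{t=1}^Kw_t}.$$
For games we take, with a large enough absolute constant $C_1\ge1$,
$$\theta=\frac1{\log K},\qquad\lambda=\frac{4L}{\sin^2\theta},\qquad\tau=\frac{16\lambda\rho}{\sigma},\qquad\nu=C_1\tau.\tag{5}$$
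For sectorial operators we take $\nu=\rho$.

**Algorithm 1: Two-Kernel Acceleration (TKA)**

Let $y_0=v_0$ and $c_1=x_0$. For $t\le0$, set $v_t=y_t=y_0$, $\ \xi_t=x_t=x_0$, and $g_t=\tilde g_t=F_y(z_0)$.

For $t=1,\dots,K$:

1. Predict: $\tilde y_t=b_0v_{t-1}+\sum_{j\ge1}b_jv_{t-j}$ and $\tilde x_t=\texttt{Resp}(\tilde y_t,c_t)$.
2. Set $\tilde g_t=\big(F_y(\tilde x_t,\tilde y_t)-\sum_{j\ge1}a_jg_{t-j}\big)/a_0$.
3. Set $l_t=w_t\tilde g_t+w_{t-1}(g_{t-1}-\tilde g_{t-1})$. Give $l_t/(\Gamma w_K)$ to the learner and receive $v_t$.
4. Correct: $y_t=\sum_{j\ge0}b_jv_{t-j}$ and $x_t=\texttt{Resp}(y_t,c_t)$.
5. Set $g_t=\big(F_y(z_t)-\sum_{j\ge1}a_jg_{t-j}\big)/a_0$ and $\xi_t=\big(x_t-\sum_{j\ge1}a_j\xi_{t-j}\big)/a_0$.
6. Set $c_{t+1}=(1-\tau)c_t+\tau x_t$.

Return $\hat z=\operatorname{Avg}(\xi_t,v_t)$.

$\texttt{Resp}(y,c)$: start from $x=c$, repeat $x\leftarrow c-F_x(x,y)/\lambda$ exactly $\lceil\log_2K\rceil$ times, and return $x$.

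When $\psi$ is as in Lemma 1(c), we also consider *regularized TKA*. It uses $\mu=8\rho\Gamma$ and $W_t=\sum_{-\infty<s\le t}w_s$. For $t\ge0$ it chooses
$$v_t=\arg\min_{v\in\mathcal Y}\ \langle l_1+\dots+l_t,v\rangle+\mu W_t\psi(v),\tag{6}$$
and it returns $\bar z=\operatorname{Avg}(x_t,v_t)$.

**Theorem 1 (Convergence rate for games).** Let $F$ be an $L$-smooth $\sigma$-game on $\mathbb R^{d_x}\times\mathcal Y$. Suppose that $\|F_x(z_0)\|\le LD$, $K\ge3$ and $K\ge C\kappa\log^3K$. With the parameters (5), both methods use $O(K\log K)$ evaluations of $F$, and the following bounds hold.

(a) TKA with any learner of budget $V$ satisfies
$$\operatorname{gap}_w(\hat z)\le C\,\frac{L^2}{\sigma}\cdot\frac{(V+D^2)\log^4K}{K^2}.$$

(b) Regularized TKA satisfies
$$\operatorname{gap}_s(\bar z)\le C\,\frac{L^2}{\sigma}\cdot\frac{\Omega\log^4K}{K^2}.$$

The proof is in Appendices B.3 and B.4. The condition on $z_0$ can be arranged by running the extragradient method on $F_x(\cdot,y_0)$. This costs $O(\kappa)$ evaluations times a logarithmic factor.

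**Remark 1.** The exponents obtained from Lemma 1 are optimal. Guzmán and Nemirovski [GN15] consider deterministic methods that minimize an $L$-smooth convex $f$ over the unit $\ell_q$ ball in dimension at least $Ck$. They show that the worst-case error after $k$ queries is at least $Lk^{-1-2/\max\{q,2\}}/(C\log k)$. Now $F=(\sigma x,\nabla f(y))$ is a $\sigma$-game, and
$$f(y)-\min f\le(1+2\log k)\operatorname{gap}_w(x,y)+LD^2k^{-4}.$$
To see this, integrate $\langle\nabla f(y+s(y^*-y)),y-y^*\rangle$ over $s\in[0,1]$. The integrand is at most $\operatorname{gap}_w/s$. For $s\le k^{-2}$, compare it with its value at $s=k^{-2}$ using smoothness.

**Remark 2.** In the Euclidean case, the factor $L^2/\sigma$ in (b) is also optimal, by [OX21]. We do not claim that this factor is optimal in other norms.

## 4 Sectorial variational inequalities

Without the $x$ block, the same analysis gives the following result. It is also proved in Appendices B.3 and B.4.

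**Theorem 2 (Convergence rate for sectorial operators).** Let $F$ be $L$-smooth and $\theta$-sectorial on $\mathcal Y$, and let $K\ge64$. With $2K+1$ evaluations of $F$, TKA with a learner of budget $V$ and regularized TKA satisfy, respectively,
$$\operatorname{gap}_w(\hat z)\le CL(V+D^2)\Big(\frac{\log K}K\Big)^{1+\beta},\qquad \operatorname{gap}_s(\bar z)\le CL\Omega\Big(\frac{\log K}K\Big)^{1+\beta}.$$

With Lemma 1(a), this is a projection-free method with dimension-free rate $\widetilde O(LD^2K^{-\beta})$ for every $\theta<\pi/2$. We now show that the resulting exponents cannot be improved on $\ell_q$ balls.

**Theorem 3 (Lower bound).** Let $0<\theta<\pi/2$, $1\le q\le\infty$ and $k\ge2$. Let $n$ be the power of two in $(k,2k]$. For every deterministic algorithm making $k$ evaluations, there is an $L$-smooth $\theta$-sectorial operator on $(\mathbb R^n,\|\cdot\|_q)$ for which the output has weak gap at least
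$$\frac{c(\theta)\,L}{k^{\beta+2/\max\{q,2\}}\log^5k}$$
over the unit ball. Here $c(\theta)>0$ depends only on $\theta$.

*Proof.* We construct a sectorial analogue of the softmax map that reveals one coordinate per query.

**Step 1: a linear operator.** Let $\Lambda=\log(n^2+1)$ and $\gamma=(2\theta/\pi)(1-1/\Lambda)$. Expand $(1-s)^{\gamma-1}=\sum_{j\ge0}\chi_js^j$. Then $\chi_j\ge0$, and evaluating at $s=1-1/n$ gives $\sum_{j<n}\chi_j\le4n^{1-\gamma}\le8n^\beta$. For $v\in\mathbb C^n$, define
$$S_t(v)=\sum_{i\ge t}v_i,\qquad(Tv)_t=-\sum_{j\ge0}\chi_jS_{t+1+j}(v).$$
If $\sum_iv_i=0$, then $S=S(v)$ is supported on $\{2,\dots,n\}$. Let $\hat S$ be its Fourier series. Summation by parts gives
$$v^*Tv=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)|\hat S(\omega)|^2\,d\omega,\qquad f(\omega)=(1-e^{i\omega})^\gamma .$$
Hence $v^*Tv$ lies in the sector of half-angle $\theta-\theta/\Lambda$. Moreover $1/\operatorname{Re}f\le\operatorname{Re}(1/f)/\cos^2\theta$, and $1/f$ has mean one. By Cauchy–Schwarz,
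$$\operatorname{Re}v^*Tv\ge\cos^2\theta\,\|S\|_\infty^2.\tag{7}$$

**Step 2: a nonlinear operator on the simplex.** For $p$ in the simplex $\Delta_n$, define
$$\Psi_t(p)=\Big(S_t(p)+\frac1n\Big)\log\frac{n^2p_t+1}{n^2+1}+\frac{\Lambda t}{n}+A\,(Tp)_t,\qquad A=\frac{\Lambda^3}{\sin\theta\,\sin(\theta/\Lambda)\cos^2\theta}.$$
Its derivative is $(D\Psi\,v)_t=d_tv_t+r_tS_t(v)+A(Tv)_t$, where $|r_t|\le\Lambda$ and $d_t=(S_t(p)+n^{-1})/(p_t+n^{-2})$. We have
$$\sum_t\frac1{d_t}\le1+\sum_t\log\frac{S_t(p)+1/n}{S_{t+1}(p)+1/n}=1+\log(n+1)\le2\Lambda .$$
Therefore $\sum_td_t|v_t|^2\ge\|v\|_1^2/(2\Lambda)$.

The function $\mathcal H(s)=\sin\theta\operatorname{Re}s-\cos\theta\,|\operatorname{Im}s|$ is superadditive on $\mathbb C$ and equals $|s|\sin(\theta-|\arg s|)$. For $\sum_iv_i=0$, inequality (7) and the choice of $A$ give
$$\mathcal H(v^*D\Psi\,v)\ge\frac{\sin\theta}{2\Lambda}\|v\|_1^2-\Lambda\|v\|_1\|S\|_\infty+\frac{\Lambda^3}{\sin\theta}\|S\|_\infty^2\ge\frac{\sin\theta}{4\Lambda}\|v\|_1^2 .$$
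So on the simplex, $\Psi$ is $\theta$-sectorial and $1/(4\Lambda)$-strongly monotone in $\ell_1$.

**Step 3: the inverse.** For $\alpha\in\mathbb R^n$, let $p(\alpha)$ be the unique solution of the variational inequality for $\Psi-\alpha$ on $\Delta_n$. Equivalently, every index in the support of $p$ minimizes $\Psi_i(p)-\alpha_i$. Strong monotonicity gives
$$\|p(\alpha)-p(\alpha')\|_1\le4\Lambda\|\alpha-\alpha'\|_\infty .$$

The map $p(\cdot)$ is also $\theta$-sectorial. Consider the set of $\alpha$ for which the support is a given set $I$. There $p_i=0$ for $i\notin I$, and $\Psi_i(p)-\alpha_i$ is the same for all $i\in I$. These identities between Lipschitz functions can be differentiated almost everywhere on that set. So for any complex $h$, the vector $v=Dp\,h$ has sum zero and is supported on $I$, while $D\Psi\,v-h$ is constant on $I$. Hence $v^*h=v^*D\Psi\,v$ lies in the sector.

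Finally, we have the following locality property:

$(\ast)$ If $\alpha_t\ge\alpha_i$ for all $i>t$, then $p(\alpha)$ is supported on $\{1,\dots,t\}$ and is determined by $\alpha_1,\dots,\alpha_t$.

Indeed, let $p$ solve the problem restricted to that face. For $i>t$,
$$\Psi_i(p)=\Lambda(i-1)/n\ge\Lambda t/n\ge\Psi_t(p).$$
Thus $\Psi_i(p)-\alpha_i\ge\Psi_t(p)-\alpha_t$, and $p$ solves the full problem.

**Step 4: the resisting oracle.** Let $N=n^{1/\max\{q,2\}}$. Take $U=I$ if $q\ge2$, and take $n^{1/q-1}$ times a Hadamard matrix if $q<2$. In both cases
$$\|Uy\|_\infty\le\|y\|_q,\qquad\|U^{-1}\alpha\|_q\le N\|\alpha\|_\infty .$$
Let $B=3\Lambda+8An^\beta$, so that $\|\Psi(e_n)\|_\infty\le B$. For a signed permutation matrix $Q$, define
$$F(y)=\frac{L}{12\Lambda BN}\,(QU)^\top p(3BN\,QUy).$$
This operator is $L$-smooth and $\theta$-sectorial.

Pad the algorithm with dummy queries so that its output $\hat y$ is query number $n$. At query $t$, with point $y$, select the unused coordinate of $Uy$ of largest absolute value. Define row $t$ of $Q$ so that $(QUy)_t$ equals this absolute value. By $(\ast)$, the answer does not depend on the later rows. All answers are therefore consistent with the final $Q$, and $(QU\hat y)_n\ge0$.

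Let $\alpha^*=\Psi(e_n)-2B\mathbf 1$ and $u=(3BN\,QU)^{-1}\alpha^*$. Then $\|u\|_q\le1$, $p(\alpha^*)=e_n$ and $\alpha_n^*\le-B$. It follows that
$$\langle F(u),\hat y-u\rangle\ge\frac{L}{36\Lambda BN^2}.$$
Since $B=O_\theta(\Lambda^4n^\beta)$, the theorem follows. ∎

## 5 Conclusion

The acceleration found in [TJNO19] needs neither a zero-sum payoff nor a Euclidean domain for the second player. For sectorial operators on $\ell_q$ balls, the optimal deterministic exponent is the sum of a term $2/\max\{q,2\}$ from the domain and a term $1-2\theta/\pi$ from the operator.

Several questions remain. We bound the Nash gap at the accelerated rate only when a strongly convex regularizer is available. Our lower bound does not cover randomized algorithms. Finally, TKA stores its whole history, and a version with little memory would be useful.

# Appendix

## A Online learners: proof of Lemma 1

Let $v_t$ minimize $R_t=R_0+\langle l_1+\dots+l_t,\cdot\rangle$ over $\mathcal Y$. Suppose that
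$$R_t(v)\ge R_t(v_t)+\|v-v_t\|^2-\delta\qquad\text{for all }v\in\mathcal Y.$$
Then $R_t(v_t)\ge R_{t-1}(v_{t-1})+\|v_t-v_{t-1}\|^2-\delta+\langle l_t,v_t\rangle$. Summing and using $R_K(v_K)\le R_K(u)$ gives the budget $\max R_0-\min R_0+K\delta$.

For (a), take $R_0=0$ and $\delta=D^2$. For (c), take $R_0=2\psi$ and $\delta=0$.

For (b), let $h=K^{-1/q}$ and $R_0=2h^{2-q}\|\cdot\|_q^q$. By Clarkson's inequality, the Bregman divergence of $R_0$ between two points at distance $2s$ is at least $4h^{2-q}s^q\ge4s^2-4h^2$. So we can take $\delta=4h^2$, and the budget is $6K^{1-2/q}$. ∎

## B Proofs

### B.1 Proof of Lemma 2

Let $J$ be a Jacobian of $F$, and let $S=(J+J^\top)/2\succeq0$. Since $J_{yy}$ is symmetric,
$$\langle Jr,\Sigma r'\rangle-\langle Jr',\Sigma r\rangle=\langle r_x',(J_{xx}^\top-J_{xx})r_x\rangle+2\langle r_x,(Sr')_x\rangle-2\langle r'_x,(Sr)_x\rangle.$$
We have $\|J_{xx}\|_2\le L$. Cauchy–Schwarz for the form $S$ therefore gives $|\langle r_x,(Sr')_x\rangle|\le\sqrt L\,\|r_x\|\langle Sr',r'\rangle^{1/2}$. So the displayed expression is bounded in absolute value by
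$$\frac{2L}{\sin\theta}\big(\|r_x\|^2+\|r_x'\|^2\big)+\sin\theta\,\big(\langle Sr,r\rangle+\langle Sr',r'\rangle\big).$$
Adding $(\lambda x,0)$ to $F$ leaves the left side of (3) unchanged. It increases the right side by $\lambda\sin\theta\,(\|r_x\|^2+\|r_x'\|^2)$, which covers the first term. ∎

### B.2 Proof of Lemma 3

Write $s_\theta=\sin\theta$ and $c_\theta=\cos\theta$.

**Step 1: extension to a strip.** Consider the strip $(t,h)\in\mathbb R\times(0,H)$ with $H=s_\theta/\nu$. Let $\mathcal W$ be the Sobolev space $H^1$ for the measure $e^{2\rho t}dt\,dh$. On it define
$$\mathcal B_\pm(U,\varphi)=\iint e^{2\rho t}\big[s_\theta\nabla U\cdot\nabla\varphi\pm c_\theta(\partial_hU\,\partial_t\varphi-\partial_tU\,\partial_h\varphi)\big].$$
For a scalar sequence $z\in\ell^2_\rho$, let $U\in\mathcal W$ solve
$$\mathcal B_\pm(U,\varphi)=\int e^{2\rho t}\big(z_{\lfloor t\rfloor}-U(t,0)\big)\varphi(t,0)\,dt\qquad\text{for all }\varphi\in\mathcal W.\tag{8}$$
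The strip has finite height, so the gradient and the boundary trace together control the norm of $\mathcal W$. The Lax–Milgram theorem therefore gives a unique solution.

Let $(\mathcal A_\pm z)_j$ be the $e^{2\rho t}$-weighted average of $U(\cdot,0)$ over $[j,j+1)$. These operators are bounded and commute with shifts. Define $m=I-\mathcal A_+$.

A maximum principle holds. Suppose that $z_j\le r$ for all $j$, where $r\ge0$, and test (8) with $\varphi=(U-r)_+$. The left side is $s_\theta\iint e^{2\rho t}|\nabla\varphi|^2$. The right side is at most $-\int e^{2\rho t}\varphi(t,0)^2dt$. Hence $U\le r$. In particular, $\mathcal A_+$ has a nonnegative kernel.

**Step 2: the symbol.** Let $\hat U(\omega,h)$ and $\hat z(\omega)$ be the Fourier transforms in $t$ of $e^{\rho t}U$ and $e^{\rho t}z_{\lfloor t\rfloor}$. Primes denote derivatives in $h$. For the plus sign, put $\mathcal J=c_\theta(i\omega-\rho)\hat U-s_\theta\hat U'$. Then (8) becomes
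$$s_\theta\hat U''+2c_\theta\rho\,\hat U'=s_\theta(\omega^2+\rho^2)\hat U,\qquad\mathcal J(H)=0,\qquad\mathcal J(0)=\hat z-\hat U(0).$$
Let $\eta=(s_\theta^2\omega^2+\rho^2)^{1/2}$ and $\varsigma=\eta(H-h)/s_\theta$. Up to a common factor, the first two conditions give
$$\hat U=e^{-c_\theta\rho h/s_\theta}(\eta\cosh\varsigma-ic_\theta\omega\sinh\varsigma),\qquad\mathcal J=e^{-c_\theta\rho h/s_\theta}(\omega^2+\rho^2)\sinh\varsigma.$$
Consequently $\hat z-\hat U(0)=(\omega^2+\rho^2)\hat z/N(\omega)$, where
$$N(\omega)=\omega^2+\rho^2+\eta\coth(\eta/\nu)-ic_\theta\omega.$$
Also $\hat z=\frac{\zeta-1}{\rho-i\omega}\sum_jz_j\zeta^j$. Pairing with a second step function and periodizing gives
$$m(\omega)=\frac{2\rho}{e^{2\rho}-1}\,|1-\zeta|^2\sum_{j\in\mathbb Z}\frac1{N(\omega+2\pi j)}.\tag{9}$$
Replacing $c_\theta$ by $-c_\theta$ conjugates this symbol. Hence $I-\mathcal A_-=m^*$.

The function $m$ is continuous, and $m(0)\ge0$. Since the kernel of $\mathcal A_+$ is nonnegative, Fejér's theorem gives
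$$\sum_j(\mathcal A_+)_je^{\rho j}=1-m(0)\le1.\tag{10}$$
In particular, $|m|\le2$ and $\operatorname{Re}m\ge0$.

Let $\phi=\pi/2-\theta$ and $0\le\omega\le\pi$. From $\max\{1,r\}\le r\coth r\le1+r$, we get
$$N(\omega)=\omega e^{-i\phi}+E,\qquad0\le E\le\omega^2+3\nu,\qquad|N(\omega)|\ge\max\{\nu,\omega\}.$$
The terms with $j\ne0$ in the sum in (9) total $O(1)$, and $|1-\zeta|^2\asymp\rho^2+\omega^2$. This proves (c).

For $\omega\ge\nu$, the same estimates show that $M(\omega)$ is a positive multiple of $e^{i\phi}(1+O(\nu/\omega+\omega))$. Using also $\operatorname{Re}M\ge\nu$, we obtain
$$|\arg M-\phi|\le C\Big(\frac\nu\omega+\omega\Big)\ \text{ on }[\nu,\pi],\qquad|\arg M|\le C\,\frac{\rho^2+\omega^2}{\nu^2}\ \text{ on }[0,\nu].\tag{11}$$

**Step 3: proof of (d).** First replace $\Phi$ by $z\mapsto\mathbb E\,\Phi((1-\epsilon)z+\epsilon Z')$, where $Z'$ has a smooth density compactly supported in the interior of $\mathcal Z$. This map is smooth, uniformly Lipschitz in $\epsilon$, and satisfies (3) everywhere on $\mathcal Z$. By dominated convergence as $\epsilon\to0$, it suffices to treat such maps. After translating, we may assume that $u=0$ and $\Phi(0)=0$.

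Extend each coordinate of $z$ by (8), using the minus sign for $x$ and the plus sign for $y$. Call the resulting vector function $U$. Applying the maximum principle to the supporting half-spaces of $\mathcal Y$ shows that $U$ takes values in $\mathcal Z$.

Test (8) with the coordinates of $\Phi(U)$, which lie in $\mathcal W$, and sum. By the chain rule and (3) with $r=\partial_tU$ and $r'=\partial_hU$, the left side is nonnegative. Therefore, on the boundary $h=0$,
$$0\le\int e^{2\rho t}\langle\Phi(U),z_{\lfloor t\rfloor}-U\rangle\,dt\le\int e^{2\rho t}\langle\Phi(z_{\lfloor t\rfloor}),z_{\lfloor t\rfloor}-U\rangle\,dt.$$
The second inequality is monotonicity. The last integral is a positive multiple of the expression in (d).

**Step 4: factorization.** By (10), we can expand
$$-\log M=-\log(1+\nu)+\sum_{n\ge1}\frac{\mathcal A_+^n}{n(1+\nu)^n}=:\sum_{j\in\mathbb Z}\gamma_j\zeta^j,$$
with $\gamma_j\ge0$ for $j\ne0$ and $\sum_j|\gamma_j|e^{\rho j}<\infty$. Define $a$ and $b$ by their generating functions:
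$$b=\exp\Big(\sum_{j\ge1}\gamma_j(\zeta^j-1)\Big),\qquad a=\exp\Big(\sum_{j\ge1}\gamma_{-j}e^{-2\rho j}(\zeta^j-1)\Big).$$
These are compound Poisson distributions, and they and their inverses are filters. Since $\bar\zeta=e^{2\rho}/\zeta$, the product $Mb\bar a$ equals the constant
$$\nu'=\exp\Big(-\sum_j\gamma_je^{\rho j}e^{-\rho|j|}\Big).$$
This proves (a).

The number $\log\nu'$ is the Poisson integral of $\log|M|$ at the point $e^{-\rho}$. By (c), $\nu\le|M|\le C|1-e^{-\nu+i\omega}|$. The logarithm of the upper bound extends harmonically to the disc. Hence $\nu\le\nu'\le C(1-e^{-\nu-\rho})\le2C\nu$.

**Step 5: proof of (b).** We have $\arg M=\sum_{j\ge1}(\gamma_je^{\rho j}-\gamma_{-j}e^{-\rho j})\sin j\omega$. Therefore
$$\log\frac{a_0}{b_0}=\sum_{j\ge1}(\gamma_j-\gamma_{-j}e^{-2\rho j})=\frac1\pi\int_0^\pi\arg M(\omega)\,\frac{\sin\omega}{\cosh\rho-\cos\omega}\,d\omega.$$
The kernel in this integral is nonnegative and at most $C\omega/(\rho^2+\omega^2)$. Its integral over $[\nu,\pi]$ is $2\log(1/\nu)+O(1)$. By (11),
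$$\log\frac{a_0}{b_0}=\frac{2\phi}{\pi}\log\frac1\nu+O(1).$$
Since $2\phi/\pi=\beta$, this proves (b). ∎

### B.3 From regret to the gap

Under the assumptions of either Theorem 1 or Theorem 2, we have $1/K\le\rho\le\nu\le1/2$ and $w_K=K^{12}$. For games we also have $\kappa\le K$.

**Lemma 4.** However the plays $v_t\in\mathcal Y$ are chosen, every $u\in\mathcal Z$ satisfies
$$\langle F(u),\hat z-u\rangle+\frac\sigma C\operatorname{Avg}\|x_t-u_x\|^2\le\operatorname{Avg}\langle g_t,v_t-u_y\rangle+\frac{CL}{K^8}\big(D^2+\|x_0-u_x\|^2\big).$$

*Proof.* For a sectorial operator, this follows from (4), because $\sum_{t\le0}w_t\le1/\rho$.

For a game, set $(\xi_t,v_t)=u$ for $t>K$, and define $x=a\xi$ and $y=bv$ at all times. These sequences agree with the algorithm up to time $K$. They stay in $\mathcal Z$, and $(X,Y)=z-u\in\ell_\rho^2$. Let $G=F(z)-F(u)$. Apply Lemma 3(d) to the map in Lemma 2, and add $\nu$ times the weighted sum of (2):
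$$\langle G_y,MY\rangle_\rho+\langle G_x,M^*X\rangle_\rho\ge\nu\sigma\|X\|_\rho^2-\lambda\langle X,mX\rangle_\rho.\tag{12}$$

**The $y$ term.** The filters $a^{-1}$ and $b^{-1}$ are causal and preserve constants. So Lemma 3(a) gives
$$\langle G_y,MY\rangle_\rho=\nu'\sum_{t\le K}w_t\langle g_t-F_y(u),v_t-u_y\rangle.$$

**The $x$ term.** Put $c_t=x_0$ for $t\le0$. Up to time $K$ we have $x-c=PX$, where $P$ is the filter
$$P=\frac{1-\zeta}{Q},\qquad Q=1-(1-\tau)\zeta.$$
Let $\varepsilon_t=F_x(z_t)+\lambda(x_t-c_t)$ for $t\le K$, and let $\varepsilon_t=0$ afterwards. The sequence $M^*X=\nu'(b^{-1})^*(\xi-u_x)$ vanishes after time $K$. Hence
$$\langle G_x,M^*X\rangle_\rho=-\lambda\langle MPX,X\rangle_\rho+\langle\varepsilon,M^*X\rangle_\rho-\nu'\sum_{t\le K}w_t\langle F_x(u),\xi_t-u_x\rangle.\tag{13}$$

Since $\rho\le\tau/64$ and $\tau\le\nu\le1/2$, we have $\tau/2\le|Q|\le C(\nu+|\omega|)$ and $|P|\le5$. Now use $Q=(1-\tau)(1-\zeta)+\tau$, the bound $\operatorname{Re}(1-\zeta)\ge-2\rho$, and Lemma 3(c):
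$$\operatorname{Re}P\ge\frac{|P|^2}2-\frac{8\rho}\tau,\qquad|(P-1)m|=\frac{\tau e^\rho|m|}{|Q|}\le C\tau|P|^2.$$
This constant does not depend on $C_1$. For $C_1\ge2C$, the parameters (5) therefore give
$$\lambda\operatorname{Re}(MP-m)\ge-8\lambda\nu\rho/\tau=-\nu\sigma/2.\tag{14}$$

**The residual.** The iteration in $\texttt{Resp}$ is a $1/4$-contraction. If its first step has length $\delta$, then $\|x_t-c_t\|\ge2\delta/3$ and $\|\varepsilon_t\|\le\lambda\delta/K^2$. For $t\le0$, we have $\|\varepsilon_t\|\le LD$. Using $|M|\le3$ and $\nu\sigma\ge96\lambda/K$,
$$\langle\varepsilon,M^*X\rangle_\rho\le\frac{23\lambda}{K^2}\|X\|_\rho^2+\frac{3LD}{\sqrt\rho}\|X\|_\rho\le\frac{\nu\sigma}4\|X\|_\rho^2+\frac{18L^2D^2}{\rho\nu\sigma}.\tag{15}$$

Combining (12)–(15) with Parseval's identity yields
$$\nu'\sum_{t\le K}w_t\big[\langle g_t-F_y(u),v_t-u_y\rangle-\langle F_x(u),\xi_t-u_x\rangle\big]\ge\frac{\nu\sigma}4\|X\|_\rho^2-\frac{18L^2D^2}{\rho\nu\sigma}.$$
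For $t\le0$, the bracket equals $\langle F(z_0)-F(u),z_0-u\rangle-\langle F_x(z_0),x_0-u_x\rangle$. This is at most $CL(D^2+\|x_0-u_x\|^2)$. Divide by $\nu'\sum_{t=1}^Kw_t\ge\nu'K^{12}$, and use $\nu\le\nu'\le C\nu$. ∎

### B.4 Proofs of Theorems 1 and 2

We prove that
$$\operatorname{gap}_w(\hat z)\le C\rho\Gamma(V+D^2),\qquad\operatorname{gap}_s(\bar z)\le C\rho\Gamma\Omega.\tag{16}$$
For $\nu=\rho$, this is Theorem 2. Under (5), we have $\nu^\beta\le\nu K^{2\theta/\pi}\le2\nu\le C\kappa\log^3K/K$, which gives Theorem 1. In both cases $\rho\Gamma\ge L/K^2$. We also use the fact that $F_x(u)=0$ implies $\|x_0-u_x\|\le2\kappa D$.

**Prediction error.** By induction over its iterations, $\texttt{Resp}(\cdot,c)$ is $1$-Lipschitz. So $e_t=g_t-\tilde g_t$ satisfies
$$\|e_t\|_*\le2L(b_0/a_0)\|v_t-v_{t-1}\|\le\Gamma\|v_t-v_{t-1}\|.$$
With all sums starting at $t=1$, it follows that
$$\begin{aligned}\sum_{t\le K}w_t\langle g_t,v_t-u_y\rangle&=\sum_{t\le K}\langle l_t,v_t-u_y\rangle+\sum_{t<K}w_t\langle e_t,v_t-v_{t+1}\rangle+w_K\langle e_K,v_K-u_y\rangle\\&\le\sum_{t\le K}\langle l_t,v_t-u_y\rangle+\Gamma\sum_{t\le K}w_t\|v_t-v_{t-1}\|^2+\frac{\Gamma w_K}2\|v_K-u_y\|^2.\end{aligned}\tag{17}$$

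**Weak gap.** The learner's budget bounds (17) by $\Gamma w_K(V+D^2)$. Also $\sum_{t=1}^Kw_t\ge w_K/(4\rho)$. So the regret term in Lemma 4 is at most $\mathcal R=4\rho\Gamma(V+D^2)$.

Taking $u=z^*$ in Lemma 4 gives $\sigma\operatorname{Avg}\|x_t-x^*\|^2\le C\mathcal R$. For a general $u$, substitute
$$\|x_0-u_x\|^2\le3\operatorname{Avg}\|x_t-u_x\|^2+3\operatorname{Avg}\|x_t-x^*\|^2+12\kappa^2D^2$$
into Lemma 4. The first term is absorbed by the left side, because $K\ge C\kappa$. The other two contribute $O(\mathcal R)$. This proves the first half of (16).

**Strong gap.** The objective in (6) is $\mu W_t$-strongly convex. Telescoping as in Appendix A gives
$$\sum_{t=1}^K\big[\langle l_t,v_t-u_y\rangle+\mu w_t(\psi(v_t)-\psi(u_y))\big]\le\mu W_0\Omega-\sum_{t=1}^K\frac{\mu W_{t-1}}2\|v_t-v_{t-1}\|^2-\frac{\mu W_K}2\|v_K-u_y\|^2.$$
Since $W_{t-1}\ge w_t/(4\rho)$ and $\mu=8\rho\Gamma$, the negative terms cancel both error terms in (17).

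By Brouwer's theorem, there is $u\in\mathcal Z$ such that $F_x(u)=0$ and $u_y$ minimizes $\langle F_y(u),\cdot\rangle+\mu\psi$. For this $u$,
$$\Delta(v):=\langle F_y(u),v-u_y\rangle+\mu\psi(v)-\mu\psi(u_y)\ge\frac\mu2\|v-u_y\|^2.$$
Lemma 4, Jensen's inequality and $D^2\le8\Omega$ now give
$$\Delta(\bar y)+\frac\sigma C\|\bar x-u_x\|^2\le CL\Omega K^{-6}.$$
Hence $\|\bar x-u_x\|+\|\bar y-u_y\|\le C\sqrt\Omega\,K^{-2}$. In particular, $\|F_x(\bar z)\|^2/\sigma\le C\kappa L\Omega K^{-4}\le C\mu\Omega$. For every $y'\in\mathcal Y$,
$$\langle F_y(\bar z),\bar y-y'\rangle\le CL\Omega K^{-2}+\Delta(\bar y)-\Delta(y')+\mu\psi(y')-\mu\psi(\bar y)\le C\mu\Omega.$$
This proves the second half of (16). ∎
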